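\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage{fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sphere}{\mathbb{S}^{d-1}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\cone}{\mathbb{C}}
\newcommand{\ssalg}{\mathfrak{A}}
\newcommand{\q}{\mathsf{q}^-}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
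\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Brunn--Minkowski inequalities for set-valued quantiles of random sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The set-valued quantile at level $1-\delta$ of a random closed convex
  set $\bX$ in $\R^d$ is the intersection of all closed half-spaces that
  contain $\bX$ with probability at least $1-\delta$. The centerpoint
  theorem tells when it has to be nonempty. We determine how large it has
  to be. The supremum of those $\delta$ for which every random convex
  body of volume at least one has a quantile of volume at least $1-\eps$
  equals $\eps\big((2/\eps)^{2/(d+1)}-1\big)$ up to universal constant
  factors, for all $d\geq1$ and $\eps\in(0,1)$. For fixed $\eps$ this is
  of order $1/d$, while Helly-type arguments give an exponentially small
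  value.

  For $\delta<1/(2d)$ we prove two further results. For every measure
  with a log-concave density, the measure of the quantile is at least
  $1-2d\delta$ times the harmonic mean of the measure of $\bX$. If $\bX$
  is integrably bounded, then the quantile contains the expectation of a
  random set obtained by replacing $\bX$ with a suitable point with
  probability $2d\delta$. The constant $2d$ is optimal in both results.
  The ensuing inequalities also hold for conditional quantiles.
\end{abstract}

\section{Introduction}

A set that summarises a random set should be about as large as its
realisations. For the selection expectation this is guaranteed by the
Brunn--Minkowski inequality of \citet{vit90}: an integrably bounded
random convex set $\bX$ in $\R^d$ satisfies
\begin{equation}
  \label{eq:vitale}
  \vol(\E\bX)^{1/d}\geq\E\big[\vol(\bX)^{1/d}\big].
\end{equation}
In particular, averaging sets of volume one gives a set of volume at
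least one.

\citet{fm25} construct a set-valued summary from any \emph{gauge}, that
is, a law-determined, monotone, positively homogeneous and translation
equivariant functional preserving constants. They apply it to the support
function of $\bX$ in each direction and intersect the resulting
half-spaces. If the gauge dominates the expectation, as the right-average
quantile does, then \eqref{eq:vitale} carries over at once. Quantiles
behave differently. They ignore a part of the distribution, and this part
changes with the direction. The resulting \emph{set-valued quantile} at
level $1-\delta$ is
\begin{displaymath}
  D_\delta(\bX)=\bigcap\big\{H: H\text{ is a closed half-space},\;
  \P\{\bX\not\subseteq H\}\leq\delta\big\}.
\end{displaymath}
For a random singleton it is a depth-trimmed region of \citet{tuk75}, see
\citet{nsw19}. For a randomly translated cone it is a cone quantile of
\citet{hk18}, and for a finite family of convex bodies it is a level set
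of the depth studied by \citet{mt16}. The larger $\delta$ is, the more
contamination the quantile withstands. The usual proof of the centerpoint
theorem of \citet{rado46} shows that $D_\delta(\bX)\neq\emptyset$ if
$\bX$ is compact and $\delta<1/(d+1)$. It gives no information on the
size of this set.

The known way to such information is through the quantitative Helly
theorems initiated by \citet{bkp82}, see also \citet{nas16} and
\citet{bra17}. If $\delta<1/n$, then any $n$ of the above half-spaces
contain a common realisation of $\bX$, and so a Helly theorem for $n$
sets bounds $\vol(D_\delta(\bX))$ from below. Volume versions of
Tverberg's theorem and of selection theorems, based on this idea or on
inscribed ellipsoids, are due to \citet{rs17}, \citet{sxs21} and
\citet{dil25}. The Helly argument has an inherent limitation. If $n$ is
proportional to $d$, it loses a factor of at least $(cd)^{d/2}$ in
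volume, see \citet[Proposition~4.8]{fri26}. To lose only a fraction
$\eps$ of the volume, $n$ must be large enough to approximate a ball by a
polytope with $n$ facets. So $n$ is exponential in $d$ for fixed $\eps$,
and of order $\eps^{-(d-1)/2}$ for fixed $d$, see \citet{dl17}.

We show that quantiles are far larger than this argument suggests. First,
let $\delta_d(\eps)$ be the supremum of those $\delta$ for which
$\vol(\bX)\geq1$ a.s.\ implies $\vol(D_\delta(\bX))\geq1-\eps$ for all
random convex bodies. Our main result, Theorem~\ref{thm:level}, states
that
\begin{displaymath}
  \delta_d(\eps)\asymp\eps\big((2/\eps)^{2/(d+1)}-1\big),
  \qquad d\geq1,\; \eps\in(0,1),
\end{displaymath}
where $\asymp$ means that the ratio lies between two positive universal
constants. Thus, the optimal value is of order $\eps\log(2/\eps)/d$ if
$\eps\geq2^{-d}$, and of order $\eps^{(d-1)/(d+1)}$ otherwise.

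Second, Theorem~\ref{thm:harmonic} provides a counterpart of
\eqref{eq:vitale} with an exact constant. If $\mu$ has a log-concave
density and $\delta<1/(2d)$, then
\begin{displaymath}
  \mu(D_\delta(\bX))\geq\frac{1-2d\delta}{\E[1/\mu(\bX)]}.
\end{displaymath}
For the volume the factor $1-2d\delta$ cannot be increased, and no
positive factor works at $\delta=1/(2d)$.

Third, Theorem~\ref{thm:trim} shows that, for $\delta<1/(2d)$, the
quantile of an integrably bounded $\bX$ contains an expectation of $\bX$
with a fraction $2d\delta$ of the distribution trimmed off. This yields
inequalities for all intrinsic volumes.

All three proofs attach weights to the half-spaces defining a polyhedron,
in such a way that removing half-spaces of small total weight enlarges
the polyhedron only a little. Each result needs its own weights. Those
for the second one are cone volumes seen from the barycentre. The bound
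$1/(2d)$ for the cone-volume measure of an open hemisphere, proved by
\citet[Proposition~4.1]{bh14}, corresponds to a removal which makes a
polytope unbounded. Our estimate for other removals is a barycentric
relative of the dilation inequality of \citet{ls93} for symmetric sets.
The first result additionally uses widths of caps, whose link to random
polytopes we take from \citet{bl88}. Both estimates are reduced to
dimension one by a convex partition, found by a minimisation in the
spirit of \citet{aha98}. The weights for the third result come from an
Auerbach basis, as in the sampling schemes for regression of
\citet{ddhkm09}.

Section~\ref{sec:quantiles} recalls set-valued quantiles and identifies
their conditional variant. Section~\ref{sec:removal} contains the
geometric estimates. The two results on volume are proved in
Section~\ref{sec:volume}, and the result on trimmed expectations in
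Section~\ref{sec:trim}. Section~\ref{sec:special} deals with conditional
quantiles, finite families and cones.

\section{Set-valued quantiles}
\label{sec:quantiles}

\subsection{Admissible half-spaces}

We refer to \citet{mo17} for random sets and to \citet{sch14} for convex
geometry. Throughout, $\bX$ is an a.s.\ nonempty random closed convex set
in $\R^d$. It is a \emph{random convex body} if it is a.s.\ compact, and
it is \emph{integrably bounded} if $\E\sup_{x\in\bX}|x|<\infty$. For
$w\in\Sphere$, write $h(F,w)=\sup_{x\in F}\langle x,w\rangle$ and
$H_w(t)=\{x:\langle x,w\rangle\leq t\}$, with $H_w(\infty)=\R^d$. The
lower quantile of a random variable $Z$ is
$\q_\alpha(Z)=\inf\{t\in\R:\P\{Z\leq t\}\geq\alpha\}$.

\begin{definition}
  For $\delta\in(0,1)$, the \emph{set-valued quantile} of $\bX$ at level
  $1-\delta$ is
  \begin{displaymath}
    D_\delta(\bX):=\bigcap_{w\in\Sphere}
    H_w\big(\q_{1-\delta}(h(\bX,w))\big).
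  \end{displaymath}
  A closed half-space $H$ is \emph{admissible} if
  $\P\{\bX\not\subseteq H\}\leq\delta$. An \emph{admissible polyhedron}
  is an intersection of finitely many admissible half-spaces.
\end{definition}

The half-space $H_w(t)$ is admissible exactly if
$t\geq\q_{1-\delta}(h(\bX,w))$. So $D_\delta(\bX)$ is the intersection of
all admissible half-spaces, and it shrinks as $\delta$ grows. By
Lindel\"of's theorem, it is the intersection of a decreasing sequence of
admissible polyhedra. A random convex body has admissible half-spaces in
every direction. In that case we always include the $2d$ coordinate
directions, which makes the polyhedra bounded.

We write a polyhedron as
\begin{equation}
  \label{eq:P}
  P=\{x:\ell_i(x)\leq0,\; i\in I\},\qquad
  \ell_i(x)=\langle x,w_i\rangle-t_i,
\end{equation}
with a finite set $I$ and distinct unit vectors $w_i$. For $J\subseteq I$,
let
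\begin{displaymath}
  P^J:=\{x:\ell_i(x)\leq0,\; i\in I\setminus J\}
\end{displaymath}
be the result of removing the half-spaces indexed by $J$. If the
half-spaces in \eqref{eq:P} are admissible, then the random index set
$\bJ:=\{i:h(\bX,w_i)>t_i\}$ satisfies
\begin{equation}
  \label{eq:J}
  \bX\subseteq P^{\bJ}\qquad\text{and}\qquad
  \E\sum_{i\in\bJ}\beta_i\leq\delta\sum_{i\in I}\beta_i
\end{equation}
for all deterministic weights $\beta_i\geq0$.

Increasing all $t_i$ by the same amount will be called \emph{inflating}
$P$. This preserves admissibility. Since the level sets of
$\max_i\ell_i$ are Lebesgue null, the value of an absolutely continuous
measure changes continuously under inflation as long as it is finite.

\subsection{Conditional quantiles}

Let $\ssalg$ be a sub-$\sigma$-algebra of a complete probability space,
and assume that it contains all null sets. Following
\citet[Section~4]{fm25}, the conditional quantile $D_\delta(\bX|\ssalg)$
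is the largest $\ssalg$-measurable random closed convex set $\bY$
(possibly empty) such that
\begin{equation}
  \label{eq:cond}
  h(\bY,W)\leq\q_{1-\delta}\big(h(\bX,W)|\ssalg\big)\quad\text{a.s.}
\end{equation}
for all $\ssalg$-measurable random unit vectors $W$. Let $\P_\omega$ be a
regular conditional distribution of $\bX$ given $\ssalg$ on the space of
closed convex sets with the Fell topology. Denote by $D_\delta(\P_\omega)$
the quantile of a random set with this distribution.

\begin{lemma}
  \label{lem:cond}
  We have $D_\delta(\bX|\ssalg)(\omega)=D_\delta(\P_\omega)$ for almost
  all $\omega$.
\end{lemma}
\begin{proof}
  The set of triples $(F,w,t)$ with $F\subseteq H_w(t)$ is closed. Hence,
  \begin{displaymath}
    \omega\mapsto\big\{(w,t)\in\Sphere\times(-\infty,\infty]:
    \P_\omega\{F:F\subseteq H_w(t)\}\geq1-\delta\big\}
  \end{displaymath}
  is graph measurable with respect to $\ssalg$. Its values are nonempty,
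  and they are closed by Fatou's lemma. So it has an $\ssalg$-measurable
  Castaing representation $(W_n,T_n)$, $n\geq1$, see
  \citet[Section~1.3]{mo17}. Then
  $\bZ(\omega):=D_\delta(\P_\omega)=\bigcap_nH_{W_n}(T_n)$ is
  $\ssalg$-measurable. The right-hand side of \eqref{eq:cond} is the
  quantile of $h(\cdot,W(\omega))$ under $\P_\omega$. Thus, $\bZ$
  satisfies \eqref{eq:cond}. Any other solution $\bY$ satisfies
  $h(\bY,W_n)\leq T_n$ a.s.\ for all $n$, so that $\bY\subseteq\bZ$.
\end{proof}

\section{Removing half-spaces from a polyhedron}
\label{sec:removal}

By a \emph{log-concave measure} we mean a nonzero, possibly infinite,
measure $\mu$ on $\R^d$ with a log-concave density $\varphi$. We use the
version of $\varphi$ which is positive on an open convex set and vanishes
elsewhere. It is lower semicontinuous. In this section $P$ is given by
\eqref{eq:P}, we assume that $0<\mu(P)<\infty$, and we let
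\begin{displaymath}
  F_i:=P\cap\{\ell_i=0\},\qquad \sigma_i:=\int_{F_i}\varphi\,d\Hd,
  \qquad i\in I,
\end{displaymath}
where $\Hd$ is the Hausdorff measure.

\subsection{Balanced partitions}
\label{sec:partitions}

Fix $J\subseteq I$ and an open convex set $L$ with
$\inte P\subseteq L\subseteq P^J$. Put $p:=\mu(P)$ and
$r:=\mu(L\setminus P)$, and assume that $0<r<\infty$. For $s\in\R^J$,
define
\begin{displaymath}
  \psi_s:=\max_{i\in J}e^{s_i}\ell_i,\qquad
  C_i:=\{x\in L:\psi_s(x)=e^{s_i}\ell_i(x)\},\quad i\in J.
\end{displaymath}
Whatever $s$ is, a point of $L$ belongs to $P$ if and only if
$\psi_s\leq0$ there. The cells $C_i$ are convex and partition $L$ up to
null sets. The image under $\psi_s$ of the restriction of $\mu$ to $C_i$
has the density
\begin{displaymath}
  g_i(y):=e^{-s_i}\int_{C_i\cap\{e^{s_i}\ell_i=y\}}\varphi\,d\Hd,
  \qquad y\in\R.
\end{displaymath}
It is log-concave, being a marginal of a log-concave function
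\citep{pre73}. Since $C_i\cap\{\ell_i=0\}\subseteq F_i$, we have
\begin{equation}
  \label{eq:g0}
  g_i(0)\leq e^{-s_i}\sigma_i.
\end{equation}
Let $r_i:=\int_0^\infty g_i(y)\,dy$ and $p_i:=\int_{-1}^0g_i(y)\,dy$.
These numbers depend on $s$, and $\sum_{i\in J}r_i=r$. The next lemma
makes them asymptotically proportional.

\begin{lemma}
  \label{lem:balance}
  For each $v\in(0,p]$, there is a sequence of vectors $s$ along which
  $r_i\to r_i^*$ and $p_i\to vr_i^*/r$ for all $i\in J$, where
  $\sum_{i\in J}r_i^*=r$.
\end{lemma}
\begin{proof}
  Consider
  \begin{displaymath}
    \Phi(s):=\frac vr\int_{L\setminus P}\log\psi_s\,d\mu
    +\int_P\big(-\log|\psi_s|\big)_+\,d\mu.
  \end{displaymath}
  Under the restriction of $\mu$ to $L$, each $\ell_i$ has an integrable
  log-concave density, which is bounded and has exponential tails. So all
  $\log|\ell_i|$ are integrable and $\Phi$ is finite.

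  Let $s_*=\min_is_i$. We have $\psi_s\geq e^{s_*}\psi_0$ on
  $L\setminus P$, and $|\psi_s|\leq e^{s_*}\max_{i\in J}|\ell_i|$ on $P$.
  Up to additive constants, the first term of $\Phi$ is therefore at
  least $vs_*$, and the second is at least $-vs_*$, because
  $y_+\geq(v/p)y$ for all real $y$. Hence, $\Phi$ is bounded below.

  Both integrands are Lipschitz in $s$, uniformly in $x$. They are
  differentiable at any given $s$ for all $x$ outside finitely many
  hyperplanes. By dominated convergence,
  \begin{displaymath}
    \frac{\partial\Phi}{\partial s_i}=\frac vr\,r_i-p_i.
  \end{displaymath}
  For $\eta>0$, the function $\Phi(s)+\eta\sqrt{1+|s|^2}$ attains its
  minimum, and $|vr_i/r-p_i|\leq\eta$ at the minimiser. Let
  $\eta\downarrow0$ and pass to a subsequence.
\end{proof}

\subsection{Weights based on the barycentre}

For $m\in[0,1)$, put
\begin{displaymath}
  \kappa(m):=(1-m)\sum_{k\geq0}\frac{m^k}{k+2}
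  =\frac12-\sum_{k\geq1}\frac{m^k}{(k+1)(k+2)},
\end{displaymath}
and let $\kappa(1):=0$. This function is continuous and decreasing on
$[0,1]$. Since $k+2\leq3k$ for $k\geq1$, we have
\begin{equation}
  \label{eq:kappa}
  \kappa(1-\eps)\geq\eps\Big(\frac12+\frac13\log\frac1\eps\Big),
  \qquad \eps\in(0,1].
\end{equation}

\begin{lemma}
  \label{lem:line}
  Let $g$ be an integrable log-concave function on $\R$, whose integrals
  $m_-$ and $m_+$ over the negative and the positive half-line are
  positive. Then
  \begin{displaymath}
    g(0)\int_{-\infty}^0|y|g(y)\,dy
    \geq m_-^2\,\kappa\Big(\frac{m_-}{m_-+m_+}\Big).
  \end{displaymath}
\end{lemma}
\begin{proof}
  By homogeneity, assume that $g$ is a probability density, with
  distribution function $G$. For $y<0<z$, log-concavity gives
  $g(y)g(z)\leq g(0)g(y+z)$. Integration over $z>0$ yields
  $m_+g(y)\leq g(0)(1-G(y))$. Therefore, the left-hand side equals
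  \begin{displaymath}
    g(0)\int_{-\infty}^0G(y)\,dy
    \geq m_+\int_{-\infty}^0\frac{G(y)g(y)}{1-G(y)}\,dy
    =(1-m_-)\int_0^{m_-}\frac{u\,du}{1-u}=m_-^2\kappa(m_-).\qedhere
  \end{displaymath}
\end{proof}

\begin{proposition}
  \label{prop:bary}
  Let $\mu$ be a finite log-concave measure, let $b$ be the barycentre of
  its restriction to $P$, and put $\beta_i:=\sigma_i|\ell_i(b)|/\mu(P)$.
  Then
  \begin{displaymath}
    \sum_{i\in I}\beta_i\leq d\qquad\text{and}\qquad
    \sum_{i\in J}\beta_i\geq\kappa\Big(\frac{\mu(P)}{\mu(P^J)}\Big)
    \quad\text{for all } J\subseteq I.
  \end{displaymath}
\end{proposition}
\begin{proof}
  Assume that $b=0$. This point is interior to $P\cap\{\varphi>0\}$, so
  $|\ell_i(b)|=t_i>0$, and
  $\varphi(x)\leq\varphi(0)e^{-\langle a,x\rangle}$ for some $a\in\R^d$
  and all $x$. For $\lambda\in(0,1)$,
  \begin{displaymath}
    \varphi(\lambda x)\geq\varphi(x)^\lambda\varphi(0)^{1-\lambda}
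    \geq\varphi(x)\big(1+(1-\lambda)\langle a,x\rangle\big).
  \end{displaymath}
  Integration over $P$ gives $\mu(\lambda P)\geq\lambda^d\mu(P)$. The
  cones over the sets $F_i$ overlap only in null sets, and so
  \begin{displaymath}
    (1-\lambda^d)\mu(P)\geq\mu(P\setminus\lambda P)
    \geq\sum_{i\in I}t_i\int_{F_i}\int_\lambda^1
    \varphi(ux)u^{d-1}\,du\,\Hd(dx).
  \end{displaymath}
  Divide by $1-\lambda$ and let $\lambda\uparrow1$. Fatou's lemma gives
  the first claim.

  The second claim is trivial if $\mu(P^J)=\mu(P)$. Otherwise, use
  Section~\ref{sec:partitions} with $L=\inte P^J$, and put
  \begin{displaymath}
    \bar p_i:=\int_{-\infty}^0g_i(y)\,dy,\qquad
    A_i:=\int_{-\infty}^0|y|g_i(y)\,dy.
  \end{displaymath}
  Since $\psi_s$ is convex, Jensen's inequality shows that
  \begin{displaymath}
    \min_{i\in J}e^{s_i}t_i=-\psi_s(b)\geq-\frac1p\int_P\psi_s\,d\mu
    =\frac1p\sum_{i\in J}A_i.
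  \end{displaymath}
  By \eqref{eq:g0} and the Cauchy--Schwarz inequality,
  \begin{equation}
    \label{eq:CS}
    \sum_{i\in J}\sigma_it_i\geq\sum_{i\in J}g_i(0)e^{s_i}t_i
    \geq\frac1p\sum_{i\in J}g_i(0)\sum_{i\in J}A_i
    \geq\frac1p\Big(\sum_{i\in J}\sqrt{g_i(0)A_i}\Big)^2.
  \end{equation}
  Take the sequence from Lemma~\ref{lem:balance} with $v=p$. Since
  $\bar p_i\geq p_i$ and $\sum\bar p_i=p=\lim\sum p_i$, we also have
  $\bar p_i\to pr_i^*/r$. If $r_i^*>0$, then
  $\bar p_i/(\bar p_i+r_i)\to p/(p+r)$, and Lemma~\ref{lem:line} yields
  \begin{displaymath}
    \liminf\sqrt{g_i(0)A_i}\geq\frac{pr_i^*}{r}\,
    \kappa\Big(\frac p{p+r}\Big)^{1/2}.
  \end{displaymath}
  The left-hand side of \eqref{eq:CS} does not depend on $s$, so it is at
  least $p\,\kappa(p/(p+r))$.
\end{proof}

\subsection{Weights based on caps}

Very small enlargements of $P$ are detected better by weights that depend
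on its shape near the boundary. Let $\mu$ be the Lebesgue measure and let
$\vol(P)=1$, so that the nonzero $\sigma_i$ are the areas of the facets.
For $v\in(0,1)$, define $\tau_i(v)>0$ by
\begin{displaymath}
  \vol\big(P\cap\{\ell_i>-\tau_i(v)\}\big)=v.
\end{displaymath}
The function $\tau_i$ is continuous and strictly increasing.

We use the following extension of a theorem of \citet{gro74}, see
\citet{gt03} and \citet{hp03}. If $K_N$ is the convex hull of $N$
independent uniform points in a convex body $K$ of positive volume, then
\begin{equation}
  \label{eq:groemer}
  \E\Big(\frac{\vol K_N}{\vol K}\Big)^{1/d}
  \geq\E\Big(\frac{\vol B_N}{\vol B}\Big)^{1/d},
\end{equation}
where $B$ is the unit Euclidean ball. For $N\leq d$ both sides vanish.

\begin{proposition}
  \label{prop:caps}
  Assume that $\vol(P)=1$ and $v\in(0,1/2]$.
  \begin{enumerate}[(i)]
  \item If $r>0$ and $\vol(P^J)\geq1+r$, then
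    $\sum_{i\in J}\sigma_i\tau_i(v)\geq dr\big((1+v/r)^{1/d}-1\big)$.
  \item We have $\sum_{i\in I}\sigma_i\tau_i(v)\leq512\,d\,v^{2/(d+1)}$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  (i) Let $L$ be the interior of $P^J\cap(P+\lambda B)$, with $\lambda$
  chosen so that $\vol(L)=1+r$. Take the sequence from
  Lemma~\ref{lem:balance}. Along it,
  \begin{displaymath}
    v':=\vol(P\cap\{\psi_s>-1\})=\sum_{i\in J}p_i\to v.
  \end{displaymath}
  For $i\in J$, the cap $P\cap\{\ell_i>-e^{-s_i}\}$ is a subset of
  $P\cap\{\psi_s>-1\}$. Hence, $e^{-s_i}\leq\tau_i(v')$ as soon as
  $v'\in(0,1)$, and \eqref{eq:g0} gives
  \begin{equation}
    \label{eq:capsum}
    \sum_{i\in J}\sigma_i\tau_i(v')\geq\sum_{i\in J}g_i(0).
  \end{equation}
  Suppose that $r_i^*>0$. Then $r_i$ and $p_i$ are eventually positive,
  so that $g_i$ is continuous at zero. The function
  $R_i(y):=\int_y^\infty g_i(z)\,dz$ is the volume of a cap of the convex
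  set $C_i$. By the Brunn--Minkowski inequality, $R_i^{1/d}$ is concave
  where it is positive. Comparing its value at $-1$ with its tangent at
  $0$, we obtain
  \begin{displaymath}
    (r_i+p_i)^{1/d}\leq r_i^{1/d}\Big(1+\frac{g_i(0)}{dr_i}\Big).
  \end{displaymath}
  Thus, $\liminf g_i(0)\geq dr_i^*\big((1+v/r)^{1/d}-1\big)$. It remains
  to pass to the limit in \eqref{eq:capsum}.

  (ii) Let $N=\lfloor1/v\rfloor\geq1/(2v)$. The random polytope $P_N$
  misses a given cap of volume $v$ with probability $(1-v)^N\geq1/4$, so
  that $\E[t_i-h(P_N,w_i)]\geq\tau_i(v)/4$. Furthermore,
  $\sum\sigma_it_i=d$, and Minkowski's first inequality states that
  $\sum\sigma_ih(P_N,w_i)\geq d\vol(P_N)^{1/d}$. With \eqref{eq:groemer},
  this gives
  \begin{equation}
    \label{eq:toball}
    \sum_{i\in I}\sigma_i\tau_i(v)
    \leq4d\Big(1-\E\Big(\frac{\vol B_N}{\vol B}\Big)^{1/d}\Big).
  \end{equation}

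  Let $|x|=1-y$ with $y\in(0,1)$. The ellipsoid centred at $x$ with
  semiaxis $y/4$ along $x$ and all other semiaxes $\sqrt y/2$ lies in
  $B$. Each of its $2^d$ orthants takes up a fraction at least
  $(y/16)^{(d+1)/2}$ of $B$. If each orthant contains a sample point,
  then $x\in B_N$. Since $e^{-z}\leq z^{-2}$ for $z>0$,
  \begin{displaymath}
    \P\{x\notin B_N\}\leq2^d\exp\big(-N(y/16)^{(d+1)/2}\big)
    \leq(y_0/y)^{d+1},\qquad y_0:=32N^{-2/(d+1)}.
  \end{displaymath}
  For $u\in\Sphere$, let $l(u)$ be the length of $B_N\cap[0,u]$. Then
  \begin{displaymath}
    1-\E\,l(u)\leq\int_0^\infty\min\big(1,(y_0/y)^{d+1}\big)\,dy
    \leq2y_0\leq128\,v^{2/(d+1)}.
  \end{displaymath}
  In polar coordinates,
  $\vol B_N/\vol B\geq\int l(u)^d\,du\geq\big(\int l(u)\,du\big)^d$, where
  $du$ is the uniform probability on $\Sphere$. Now \eqref{eq:toball}
  implies the claim.
\end{proof}

\section{Volume of set-valued quantiles}
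\label{sec:volume}

\subsection{Log-concave measures}

For $a,b\in[0,\infty]$, let $\rho(a,b):=a/b$ if $a<b$, and
$\rho(a,b):=1$ otherwise. This function is upper semicontinuous, so that
$\kappa\circ\rho$ is lower semicontinuous. We use the conventions
$1/0=\infty$ and $1/\infty=0$.

\begin{theorem}
  \label{thm:harmonic}
  Let $\mu$ be a log-concave measure and $\bX$ a random closed convex set
  in $\R^d$. For all $\delta\in(0,1)$,
  \begin{equation}
    \label{eq:main}
    \E\,\kappa\Big(\rho\big(\mu(D_\delta(\bX)),\mu(\bX)\big)\Big)
    \leq d\delta.
  \end{equation}
  In particular, if $\delta<1/(2d)$, then
  \begin{equation}
    \label{eq:harmonic}
    \mu(D_\delta(\bX))\geq\frac{1-2d\delta}{\E[1/\mu(\bX)]}.
  \end{equation}
\end{theorem}
\begin{proof}
  Assume first that $\mu$ is finite. By Fatou's lemma, the set
  \begin{displaymath}
    A:=\big\{a\geq0:\E\,\kappa(\rho(a,\mu(\bX)))\leq d\delta\big\}
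  \end{displaymath}
  is closed. Let $P$ be an admissible polyhedron. If $\mu(P)>0$, then
  Proposition~\ref{prop:bary} and \eqref{eq:J} give
  \begin{displaymath}
    \E\,\kappa\big(\rho(\mu(P),\mu(\bX))\big)
    \leq\E\,\kappa\Big(\frac{\mu(P)}{\mu(P^{\bJ})}\Big)
    \leq\E\sum_{i\in\bJ}\beta_i\leq d\delta,
  \end{displaymath}
  that is, $\mu(P)\in A$. If $\mu(P)=0$, then inflating $P$ produces
  admissible polyhedra of arbitrarily small positive measure, and again
  $\mu(P)\in A$. Letting $P$ decrease to $D_\delta(\bX)$ proves
  \eqref{eq:main}. For an infinite $\mu$, apply this to its restrictions
  to growing balls and use Fatou's lemma once more.

  Since $\kappa(m)\geq(1-m)/2$, inequality \eqref{eq:main} implies
  $\E\rho(\mu(D_\delta(\bX)),\mu(\bX))\geq1-2d\delta$. Inequality
  \eqref{eq:harmonic} is trivial if $\mu(D_\delta(\bX))=\infty$ or
  $\P\{\mu(\bX)=0\}>0$. Otherwise, it follows from $\rho(a,b)\leq a/b$.
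\end{proof}

\begin{example}[Stretched cubes]
  \label{ex:cube}
  Let $K=[-1,1]^d$, $R>1$ and $\delta\leq1/(2d)$. Moving one facet of $K$
  to distance $R$ from the origin gives one of $2d$ boxes. Let $\bX$ be
  each of them with probability $\delta$, and let $\bX=K$ otherwise. The
  half-spaces defining $K$ are admissible and $K\subseteq\bX$, so
  $D_\delta(\bX)=K$. Hence,
  \begin{displaymath}
    \vol(D_\delta(\bX))\,\E[1/\vol(\bX)]
    =1-2d\delta+\frac{4d\delta}{R+1}.
  \end{displaymath}
  Letting $R\to\infty$ shows that the factor in \eqref{eq:harmonic} is
  optimal for every $d$ and every $\delta<1/(2d)$. If $\delta=1/(2d)$,
  then $\vol(\bX)$ is deterministic, and the ratio
  $\vol(D_\delta(\bX))/\vol(\bX)$ tends to zero.
\end{example}

\subsection{The optimal level}

\begin{definition}
  For $\eps\in(0,1)$, let $\delta_d(\eps)$ be the supremum of all
  $\delta\in(0,1)$ such that $\vol(D_\delta(\bX))\geq1-\eps$ for every
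  random convex body $\bX$ in $\R^d$ with $\vol(\bX)\geq1$ a.s.
\end{definition}

Theorem~\ref{thm:harmonic} and Example~\ref{ex:cube} show that
$(1-\eps')/(2d)\leq\delta_d(1-\eps')\leq1/(2d)$ for all $\eps'\in(0,1)$.
So $\delta_d(\eps)\to1/(2d)$ as $\eps\uparrow1$. Upper bounds for small
$\eps$ come from the following construction.

\begin{lemma}
  \label{lem:construction}
  For all $\eps\in(0,1)$ and all integers $1\leq k\leq d$,
  \begin{displaymath}
    \delta_d(\eps)\leq\frac{96\,\eps^{(k-1)/(k+1)}}{\lfloor d/k\rfloor}.
  \end{displaymath}
\end{lemma}
\begin{proof}
  We first find $n\geq\eps^{-(k-1)/(k+1)}/96$ and convex bodies
  $K,L_1,\dots,L_n$ in $\R^k$ such that
  \begin{enumerate}[(a)]
  \item $0<\vol(K)<(1-\eps)\vol(L_j)$ for all $j$;
  \item $K$ is an intersection of half-spaces, each of which contains all
    but at most one of the sets $L_j$.
  \end{enumerate}
  If $\eps\geq1/6$, take $n=1$ and two suitable balls. Let $\eps<1/6$ and
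  $v=3\eps$. Choose $t\in(0,1)$ such that the cap
  $\{x\in B:\langle x,u\rangle>1-t\}$, $|u|=1$, takes up the fraction $v$
  of the unit ball $B\subseteq\R^k$. Let $a$ be the fraction of the unit
  sphere covered by this cap.

  The sector spanned by the cap has relative volume $a$. It consists of
  the cap and of a cone of height $1-t$, whose base has area at most that
  of the spherical part of the cap. Hence, $a\leq v+(1-t)a$, that is,
  $ta\leq v$. The cap lies in a cylinder of height $t$ and radius
  $\sqrt{2t}$, and the volumes of the unit balls in $\R^{k-1}$ and $\R^k$
  have ratio at most $k/2$. So
  $v\leq(k/4)(2t)^{(k+1)/2}\leq(4t)^{(k+1)/2}$. Consequently,
  \begin{displaymath}
    \frac1{8a}\geq\frac t{8v}\geq\frac1{32}v^{-(k-1)/(k+1)}
    \geq\frac1{96}\eps^{-(k-1)/(k+1)}.
  \end{displaymath}

  Take $\lceil1/(4a)\rceil$ such caps in independent uniform directions.
  A point of $B$ lies in a random cap with probability at most $a$. Thus,
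  the expected fraction of one cap covered by the others is at most
  $1/4$. With probability at least $1/2$, this fraction is at most $1/2$.
  So, in some realisation, there are $n\geq1/(8a)$ caps with the latter
  property. Let $K$ be $B$ with these $n$ caps deleted, and let $L_j$ be
  $B$ with all of them except the $j$th deleted. Then (b) holds.
  Property (a) holds since $K\supseteq(1-t)B$ and
  $\vol(L_j\setminus K)\geq v\vol(B)/2>\eps\vol(L_j)$.

  Now let $m=\lfloor d/k\rfloor$ and $M=K^m\times[0,1]^{d-mk}$. Obtain
  $\bX$ from $M$ by replacing a uniformly chosen factor $K$ with an
  independently and uniformly chosen $L_j$. We claim that
  $\delta_d(\eps)\leq1/(mn)$, which is trivial if $mn=1$. Otherwise, let
  $\delta=1/(mn)$. By (b), the set $M$ is an intersection of admissible
  half-spaces, so $D_\delta(\bX)\subseteq M$. Rescale so that the least
  value of $\vol(\bX)$ is one. Then $\vol(D_\delta(\bX))<1-\eps$ by (a).
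\end{proof}

\begin{theorem}
  \label{thm:level}
  There are universal constants $c,C>0$ such that, for all $d\geq1$ and
  all $\eps\in(0,1)$,
  \begin{displaymath}
    c\,\eps\big((2/\eps)^{2/(d+1)}-1\big)\leq\delta_d(\eps)
    \leq C\,\eps\big((2/\eps)^{2/(d+1)}-1\big).
  \end{displaymath}
\end{theorem}
\begin{proof}
  Put $\Lambda:=\eps\big((2/\eps)^{2/(d+1)}-1\big)$. For the lower bound,
  consider any $\delta$ and $\bX$ with $\vol(\bX)\geq1$ a.s.\ and
  $\vol(D_\delta(\bX))<1-\eps$. We have to show that
  $\delta\geq c\Lambda$.

  \emph{Case 1: $\eps\leq2^{-(d+1)}$.} Here $(2/\eps)^{2/(d+1)}\geq4$,
  and so $\Lambda\asymp\eps^{(d-1)/(d+1)}$. The upper bound is
  Lemma~\ref{lem:construction} with $k=d$.

  For the lower bound, take a bounded admissible polyhedron of volume
  less than $1-\eps$, and inflate it to a polytope $P$ of volume exactly
  $1-\eps$. Rescale the space so that $\vol(P)=1$. Then
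  $\vol(P^{\bJ})\geq\vol(\bX)\geq1+\eps$ a.s. Apply
  Proposition~\ref{prop:caps} with $r=\eps$ and $v=2^d\eps\leq1/2$,
  noting that $(1+v/r)^{1/d}\geq2$. By \eqref{eq:J},
  \begin{displaymath}
    d\eps\leq\E\sum_{i\in\bJ}\sigma_i\tau_i(v)
    \leq\delta\sum_{i\in I}\sigma_i\tau_i(v)
    \leq2048\,\delta d\,\eps^{2/(d+1)}.
  \end{displaymath}
  Hence, $\delta\geq\eps^{(d-1)/(d+1)}/2048$.

  \emph{Case 2: $\eps>2^{-(d+1)}$.} Here
  $z:=2\log(2/\eps)/(d+1)\leq3\log2$, and so
  $\Lambda=\eps(e^z-1)\asymp\eps\log(2/\eps)/d$. By \eqref{eq:main} and
  \eqref{eq:kappa},
  \begin{displaymath}
    d\delta\geq\kappa(1-\eps)\geq\frac\eps3\log\frac2\eps.
  \end{displaymath}
  For the upper bound, let $k=\max(1,\lfloor\log_2(1/\eps)\rfloor)$. Then
  $k\leq d$, $\eps^{-2/(k+1)}\leq4$ and $\lfloor d/k\rfloor\geq d/(2k)$.
  Lemma~\ref{lem:construction} yields
  $\delta_d(\eps)\leq768\,\eps k/d\leq768\,\eps\log_2(2/\eps)/d$.
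\end{proof}

\begin{remark}
  If $d\geq2$, then $\delta_d(\eps)\to0$ as $\eps\downarrow0$. So, unlike
  the expectation, every quantile at a level below one loses some volume
  for a suitable random convex body. We have not tried to optimise the
  constants $c$ and $C$.
\end{remark}

\section{Trimmed expectations}
\label{sec:trim}

Other measures of size can be handled by comparing the quantile with an
expectation. Recall that the selection expectation of an integrably
bounded random convex body $\bY$ is the convex body with
$h(\E\bY,w)=\E h(\bY,w)$.

\begin{theorem}
  \label{thm:trim}
  Let $\bX$ be integrably bounded and let $\delta<1/(2d)$. There exist a
  point $z\in D_\delta(\bX)$ and a random variable $\gamma$ with values
  in $[0,1]$ and $\E\gamma=1-2d\delta$ such that
  \begin{equation}
    \label{eq:trim}
    \E\big[\gamma\bX+(1-\gamma)\{z\}\big]\subseteq D_\delta(\bX).
  \end{equation}
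\end{theorem}
\begin{proof}
  The set $\Gamma$ of all $[0,1]$-valued $\gamma$ with
  $\E\gamma=1-2d\delta$ is convex and weak$^*$ compact in
  $\mathsf{L}^\infty$. We need a pair $(\gamma,z)\in\Gamma\times\R^d$ such
  that
  \begin{equation}
    \label{eq:constraints}
    \langle z,w\rangle\leq t\qquad\text{and}\qquad
    \E[\gamma h(\bX,w)]+2d\delta\langle z,w\rangle-t\leq0
  \end{equation}
  for all admissible $H_w(t)$. These conditions are closed. By
  compactness, it suffices to satisfy them for the finitely many
  half-spaces defining a bounded admissible polyhedron $P$, written as in
  \eqref{eq:P}. Any $d+1$ of them contain $\bX$ with probability at least
  $1-(d+1)\delta>0$, so $P\neq\emptyset$ by Helly's theorem.

  Suppose that no pair in $\Gamma\times P$ satisfies
  \eqref{eq:constraints} for all $i\in I$. Separate the compact convex
  set of possible left-hand sides from the negative orthant of $\R^I$.
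  This gives $\lambda_i\geq0$ such that
  \begin{equation}
    \label{eq:separation}
    \sum_{i\in I}\lambda_i\Big(\E[\gamma h(\bX-z,w_i)]
    -\big(t_i-\langle z,w_i\rangle\big)\Big)>0
    \quad\text{for all }(\gamma,z)\in\Gamma\times P.
  \end{equation}
  After a small perturbation, all $\lambda_i$ are positive.

  Let $z$ minimise $\sum\lambda_i\langle\cdot,w_i\rangle$ over $P$, and
  move the origin to $z$. Then all $t_i\geq0$. By linear programming
  duality, $-\sum\lambda_iw_i$ is a nonnegative combination of those
  $w_i$ for which $t_i=0$. So there are $\nu_i\geq\lambda_i$ with
  \begin{displaymath}
    \sum\nu_iw_i=0\qquad\text{and}\qquad\sum\nu_it_i=\sum\lambda_it_i.
  \end{displaymath}
  The vectors $w_i$ span $\R^d$, and therefore
  \begin{displaymath}
    \|x\|:=\sum\nu_i|\langle x,w_i\rangle|=2\sum\nu_i\langle x,w_i\rangle_+
  \end{displaymath}
  is a norm. By Auerbach's lemma, there is a basis $e_1,\dots,e_d$ with
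  $\|e_j\|=1$ in which all coordinates of any $x$ are at most $\|x\|$ in
  absolute value. The weights
  $\beta_i:=\nu_i\sum_j|\langle e_j,w_i\rangle|$ sum to $d$ and satisfy
  $\nu_i|\langle x,w_i\rangle|\leq\beta_i\|x\|$.

  Put $S:=\sum\nu_ih(\bX,w_i)_+$. Each $x\in\bX$ has $\|x\|\leq2S$, and so
  $\nu_ih(\bX,w_i)_+\leq2\beta_iS$. Use this bound for $i\in\bJ$, and the
  bound $h(\bX,w_i)_+\leq t_i$ for $i\notin\bJ$, to get
  \begin{displaymath}
    S\leq\sum_{i\in I}\lambda_it_i+2S\sum_{i\in\bJ}\beta_i.
  \end{displaymath}
  Thus, $\gamma_0:=\big(1-2\sum_{i\in\bJ}\beta_i\big)_+$ satisfies
  $\gamma_0S\leq\sum\lambda_it_i$. By \eqref{eq:J}, we have
  $\E\gamma_0\geq1-2d\delta$, so some multiple $\gamma\leq\gamma_0$ of
  $\gamma_0$ belongs to $\Gamma$. Then
  \begin{displaymath}
    \sum\lambda_i\E[\gamma h(\bX,w_i)]\leq\E[\gamma S]\leq\sum\lambda_it_i,
  \end{displaymath}
  contrary to \eqref{eq:separation}.
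\end{proof}

\begin{remark}
  The left-hand side of \eqref{eq:trim} is also the expectation of the
  random set which, after an additional coin toss, equals $\bX$ with
  probability $\gamma$ and $\{z\}$ otherwise. The trimmed fraction
  $2d\delta$ is the smallest possible. Indeed, suppose that
  \eqref{eq:trim} holds in Example~\ref{ex:cube} for some $[0,1]$-valued
  $\gamma$. Adding up the widths in the coordinate directions gives
  $R\,\E[\gamma\mathbf{1}_{\bX\neq K}]\leq2d$, whence
  $\E\gamma\leq1-2d\delta+2d/R$.
\end{remark}

Call a nonnegative functional $V$ on convex bodies a \emph{concave size}
if it is continuous, increasing, translation invariant, positively
homogeneous of degree one, and satisfies $V(K+L)\geq V(K)+V(L)$. The main
examples are the roots $V_k^{1/k}$ of the intrinsic volumes,
$k=1,\dots,d$, see \citet[Section~7.4]{sch14}.

\begin{corollary}
  \label{cor:size}
  If $\bX$ is integrably bounded and $\delta<1/(2d)$, then every concave
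  size $V$ satisfies
  \begin{displaymath}
    V(D_\delta(\bX))\geq\int_0^{1-2d\delta}\q_\alpha(V(\bX))\,d\alpha.
  \end{displaymath}
\end{corollary}
\begin{proof}
  Apply the superadditivity of $V$ to Minkowski averages of independent
  copies of an integrably bounded $\bY$. These converge a.s.\ to $\E\bY$
  by the strong law of \citet{av75}, and so $V(\E\bY)\geq\E V(\bY)$. Now
  \eqref{eq:trim} gives $V(D_\delta(\bX))\geq\E[\gamma V(\bX)]$. Among all
  $\gamma\in\Gamma$, the latter expectation is least if $\gamma$ is
  concentrated on the lowest values of $V(\bX)$, and then it equals the
  stated integral.
\end{proof}

In particular, under the same assumptions, $V_k(\bX)\geq1$ a.s.\ implies
$V_k(D_\delta(\bX))\geq(1-2d\delta)^k$. By Example~\ref{ex:cube}, there is
no positive bound at $\delta=1/(2d)$. So all intrinsic volumes of positive
order have the same critical level. We do not claim that the power $k$ is
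optimal, and for $k=d$ Theorem~\ref{thm:harmonic} removes it.

\section{Conditional quantiles and special cases}
\label{sec:special}

The above bounds hold for every distribution of the stated type. By
Lemma~\ref{lem:cond}, applying them to $\P_\omega$ gives the following.

\begin{corollary}
  Let $\bY=D_\delta(\bX|\ssalg)$.
  \begin{enumerate}[(i)]
  \item If $\bX$ is a random convex body with $\vol(\bX)\geq1$ a.s.\ and
    $\delta<\delta_d(\eps)$, then $\vol(\bY)\geq1-\eps$ a.s.
  \item If $\mu$ is a log-concave measure and $\delta<1/(2d)$, then
    $\mu(\bY)\geq(1-2d\delta)/\E[1/\mu(\bX)|\ssalg]$ a.s.
  \item If $\bX$ is integrably bounded, $V$ is a concave size and
    $\delta<1/(2d)$, then
    $V(\bY)\geq\int_0^{1-2d\delta}\q_\alpha(V(\bX)|\ssalg)\,d\alpha$ a.s.
  \end{enumerate}
\end{corollary}

Set-valued gauges are monotone in the underlying scalar gauge. So these
bounds also hold for the set-valued extension of any gauge that dominates
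$\q_{1-\delta}$.

\begin{example}[Finite families]
  Let $\bX$ be uniformly distributed on a family of $n$ convex bodies of
  volume at least one. \citet{mt16} define the depth of a point as the
  least number of bodies met by a closed half-space containing it. Then
  $D_\delta(\bX)$ consists of the points of depth greater than $\delta n$.
  Hence, the points of depth greater than $\eps n/(2d)$ fill a volume of
  at least $1-\eps$. The same is true for depth greater than $\delta n$
  whenever $\delta<\delta_d(\eps)$. The examples in
  Lemma~\ref{lem:construction} are finite families, so the order given by
  Theorem~\ref{thm:level} is optimal for this centerpoint theorem too.
\end{example}

\begin{example}[Cones]
  Let $\delta<1/(2d)$. If $\bC$ is a random closed convex cone, then
  $D_\delta(\bC)$ is a cone. For the standard Gaussian measure,
  \eqref{eq:harmonic} says that its solid angle is at least $1-2d\delta$
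  times the harmonic mean of the solid angle of $\bC$.

  Next, let $X$ be a random vector and let $\cone$ be a deterministic
  pointed closed convex cone with interior points. Take $\mu$ with the
  density $e^{\langle a,x\rangle}$, where $a$ is interior to the polar
  cone. Then $0<\mu(\cone)<\infty$ and
  $\mu(X+\cone)=e^{\langle a,X\rangle}\mu(\cone)$, and so the cone
  quantile satisfies
  \begin{displaymath}
    \mu(D_\delta(X+\cone))\geq
    \frac{(1-2d\delta)\,\mu(\cone)}{\E e^{-\langle a,X\rangle}}.
  \end{displaymath}
\end{example}

\end{document}
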